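# Critical Risk Aversion and Verification Theorem for Portfolio-Consumption Optimization under Nonlinear Factor Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor with utility $c^\gamma/\gamma$, $0<\gamma<1$, can have infinite expected utility when investment opportunities are random. We locate the exponent at which this happens in complete or incomplete markets with any number of nonlinear diffusion factors. The factor volatility is bounded, Lipschitz and uniformly elliptic. The drift, Sharpe ratio, interest rate and discount rate may be unbounded, subject to growth and regularity conditions.

For unconstrained portfolios, the critical exponent equals that of a deterministic control problem. No small-noise limit is taken. On a finite horizon, the value is finite below this exponent and infinite above it; the critical case is not decided. If $\gamma$ is subcritical at every initial state, the Hamilton-Jacobi-Bellman (HJB) equation has a classical solution whose feedback policy is optimal. For dissipative factors, an analogous exponent determines whether additional constant discounting can make the infinite-horizon value finite.

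We then consider log-prices with Lipschitz drift, constant volatility and constant interest rate. The finite-horizon value is finite for every $\gamma$ if and only if the drift is, up to a sublinear term, the time-reversible drift of a nonnegative potential. For exponential Ornstein-Uhlenbeck (O-U) prices we obtain explicit thresholds and the growth of the value under a leverage cap.

## 1 Introduction

In Merton's model [18] with constant coefficients, the finite-horizon value is always finite. This fails when returns are predictable. Kim and Omberg [14] found "nirvana" solutions, in which an investor with relative risk aversion $1-\gamma<1$ attains infinite expected utility in finite time. Korn and Kraft [15] found related failures in other standard models. Any verification theorem must exclude this regime, so one wants to know where it begins.

Benth and Karlsen [4] studied one exponential O-U asset. Zhong and Song [20] extended the model to $n$ assets with state-dependent discounting. They reduced the HJB equation to a Riccati system and proposed eight eigenvalue inequalities as sufficient conditions for optimality. Their work raises three questions. Where is the true boundary of validity? Which feature of a multi-asset market creates that boundary? Can it be found when no Riccati equation is available?

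The known exact thresholds rely on special structure. Angoshtari [1] found the threshold for two cointegrated stocks, and characterized when all exponents give a finite value. Boguslavskaya, Boguslavsky and Muravey [5] solved the case of one O-U asset hedged by Brownian assets. Fleming and Sheu [9] studied long-run growth in linear factor models. Gutekunst, Herdegen and Hobson [11] characterized infinite-horizon well-posedness for finite-state factors. Lee [17] determined the boundary for the related Novikov functional of scalar mean-reverting diffusions. For nonlinear multidimensional models, the results we know of, such as [3, 12], give sufficient conditions.

In linear-quadratic control, the breakdown of an exponential criterion is governed by a deterministic gain, as shown by Glover and Doyle [10]. For nonlinear systems this connection has been developed through small-noise limits [8, 13] and robustness inequalities [7]. We show that it gives the exact threshold of the nonlinear portfolio problem at a fixed noise level. Under Assumptions 2.1 and 2.2, the results are as follows.

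1. The logarithm of the value lies between two arbitrarily small perturbations of one deterministic control problem, up to additive constants. This holds uniformly over closed convex exposure constraints containing zero (Theorem 4.3).
2. For unconstrained portfolios and a discount rate that is at most linearly negative, the deterministic problem gives the critical exponent (Theorem 4.4). If $\gamma$ is subcritical at every state, finite-horizon verification needs no further condition (Theorem 5.2).
3. If, in addition, the factors are the log-prices, with Lipschitz drift and constant volatility and interest rate, we characterize the markets in which every exponent gives a finite value (Theorem 6.1). In the model of [20], this property fails as soon as two correlated assets revert at different speeds (Theorem 6.2).

The proof uses the entropy representation of exponential moments, as in Boué and Dupuis [6]. Keeping a diffusion near a controlled path is an idea from the support theorem [19]. The key point here is that this can be done in both directions, at a cost equal to a small fraction of the path's energy plus a term that does not depend on the path.

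Section 2 formulates the problem. Section 3 introduces the HJB equation and the deterministic system. Section 4 identifies the critical exponent, and Section 5 proves the verification theorem. Section 6 contains the applications, and Section 7 concludes.

## 2 Problem formulation

### 2.1 Constraint Equations

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|$ for the $L^2$ norm in time.

**Assumption 2.1.** The filtration is the augmented filtration of an $m$-dimensional Brownian motion $B$. The factor takes values in an open set $D\subset\mathbb R^d$ and satisfies
$$dS=b(S)\,dt+a(S)\,dB,\qquad S_0=s. \tag{2.1}$$
There is a bond with rate $r(S)$, and there are $n\le m$ stocks with
$$dP_i/P_i=r(S)\,dt+\sigma_i(S)\big(\theta(S)\,dt+dB\big).$$
The rows $\sigma_i(s)$ are continuous and span $\mathcal T=\mathbb R^n\times\{0\}\subset\mathbb R^m$. The Sharpe ratio $\theta$ takes values in $\mathcal T$.

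Let $\Pi$ be the orthogonal projection onto $\mathcal T$, and put
$$w(s)=1+|s|+|\theta(s)|.$$
Replacing the noise in (2.1) by a control $u\in L^2$ gives
$$\dot y=b(y)+a(y)u,\qquad y(0)=s. \tag{2.2}$$

**Assumption 2.2.** The functions $b,a,\theta,r$ and the discount rate $\beta$ are locally Lipschitz. There is $L\ge1$ such that the following hold for $s,\tilde s\in D$ with $|s-\tilde s|\le1$.

- (a) $|a(s)|\le L$, $\ a(s)a(s)^\top\succeq L^{-2}I$, and $|a(s)-a(\tilde s)|\le L|s-\tilde s|$.
- (b) $s\cdot b(s)\le L(1+|s|^2)$, and $(s-\tilde s)\cdot(b(s)-b(\tilde s))\le Lw(s)|s-\tilde s|^2$.
- (c) $|\theta(s)-\theta(\tilde s)|\le Lw(s)|s-\tilde s|$.
- (d) $|r(s)|+|\beta(s)|\le L(1+|s|^2)$, and $|r(s)-r(\tilde s)|+|\beta(s)-\beta(\tilde s)|\le Lw(s)^2|s-\tilde s|$.
- (e) The solutions of (2.1), and of (2.2) for every locally square-integrable $u$, exist in $D$ for all time.

**Remark 2.3.** Condition (e) follows from (a) and (b) when $D=\mathbb R^d$. The assumptions cover the models of [14, 20], all globally Lipschitz $b$ and $\theta$, cubic mean reversion, and the scalar Sharpe ratio $\theta(s)=e^s$.

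They also cover the Heston model under the Feller condition, with Sharpe ratio proportional to volatility. Take $S$ to be a multiple of the volatility, so that $D=(0,\infty)$, $|a|=1$ and $b(s)=k_1/s-k_2s$ with $k_1\ge1/2$. Along (2.2) we have $-\frac{d}{dt}\log y\le k_2+|u|^2/(4k_1)$, so $y$ cannot reach zero.

### 2.2 Optimization Objective

Let $X$ be wealth, $\pi$ the vector of amounts held in the stocks, $h=\sigma^\top\pi/X$ the risk exposure, and $cX$ the consumption rate. Fix a closed convex set $\mathcal K\subset\mathcal T$ containing $0$. The unconstrained case is $\mathcal K=\mathcal T$.

**Definition 2.4.** A policy $(h,c)$ is admissible if it is progressively measurable, takes values in $\mathcal K\times[0,\infty)$, and satisfies $\int_0^T(|h|^2+c)\,dt<\infty$ almost surely. On the infinite horizon we require this for every $T$.

Wealth satisfies
$$dX/X=(r+h\cdot\theta-c)\,dt+h\cdot dB .$$
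For $\gamma\in(0,1)$, the value at initial wealth $x$ is $\gamma^{-1}x^\gamma v(T,s)$, where
$$v(T,s)=\sup_{h,c}\mathbb E\Big[\int_0^Te^{-\int_0^t\beta(S)}(c_tX_t)^\gamma dt+e^{-\int_0^T\beta(S)}X_T^\gamma\Big],\qquad X_0=1 .$$
For an additional discount rate $\lambda\ge0$, the infinite-horizon counterpart is
$$v_\lambda(\infty,s)=\sup_{h,c}\mathbb E\int_0^\infty e^{-\lambda t-\int_0^t\beta(S)}(c_tX_t)^\gamma dt .$$

Define
$$M^h_t=\exp\Big\{\int_0^t\big[\gamma(r+h\cdot\theta-\tfrac12|h|^2)-\beta\big]d\tau+\gamma\int_0^th\cdot dB\Big\}.$$
Then $e^{-\int_0^t\beta}X_t^\gamma=M_t^he^{-\gamma\int_0^tc}$. Since $\int c\,e^{-\int c}\le1$, Hölder's inequality gives, for $\tau\le T$,
$$\int_0^\tau M_t^hc_t^\gamma e^{-\gamma\int_0^tc}dt+M_\tau^he^{-\gamma\int_0^\tau c}\le(2+T)\sup_{t\le T}M_t^h. \tag{2.3}$$
The choice $c_t=(1+T-t)^{-1}$ gives
$$v(T,s)\ge(1+T)^{-\gamma}\Big(\int_0^T\mathbb EM_t^h\,dt+\mathbb EM_T^h\Big). \tag{2.4}$$

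## 3 HJB Equation and Corresponding Deterministic System

### 3.1 HJB Equation and Feedback Policy

Let $\mathcal L=\partial_t+\frac12\operatorname{tr}(aa^\top\nabla^2)$. The HJB equation for $\varphi(t,s)=\log v(T-t,s)$ is
$$\mathcal L\varphi+\mathcal H(s,\varphi,\nabla\varphi)=0,\qquad\varphi(T,\cdot)=0, \tag{3.1}$$
where
$$\begin{aligned}\mathcal H(s,z,\xi)={}&b\cdot\xi+\tfrac12|a^\top\xi|^2+\gamma r-\beta\\&+\gamma\sup_{h\in\mathcal K}\Big\{h\cdot(\theta+a^\top\xi)-\tfrac{1-\gamma}2|h|^2\Big\}+\sup_{c\ge0}\{c^\gamma e^{-z}-\gamma c\}.\end{aligned}$$
The maximizers define the feedback policy
$$h^*=\operatorname{proj}_{\mathcal K}\frac{\theta+a^\top\nabla\varphi}{1-\gamma},\qquad c^*=e^{-\varphi/(1-\gamma)}. \tag{3.2}$$
We do not assume that (3.1) has a solution.

### 3.2 Deterministic System

Attach to (2.2) the running rewards
$$\ell(s,u,h)=\gamma\big(h\cdot(\theta(s)+u)-\tfrac12|h|^2+r(s)\big)-\beta(s)-\tfrac12|u|^2,\qquad \ell(s,u)=\max_{h\in\mathcal K}\ell(s,u,h).$$
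The maximizer is $\operatorname{proj}_{\mathcal K}(\theta(s)+u)$, whose norm is at most $|u|+w(s)$. For $\varepsilon\in\mathbb R$, define
$$\mathcal E(u,t)=\int_0^t\big(|u|^2+w(y)^2\big)d\tau,\qquad A_\varepsilon(T,s)=\sup_{t\le T,\ u\in L^2}\Big\{\int_0^t\ell(y,u)\,d\tau+\varepsilon\mathcal E(u,t)\Big\}.$$

We compare (2.1) and (2.2) by making one follow the other at distance less than $\delta$. Let the leader have state $s$ and control $u$, and let the follower have state $\tilde s$, with $|s-\tilde s|<\delta$. Put
$$N=s-\tilde s,\qquad q=\delta^2-|N|^2,\qquad\zeta=|N|/q,\qquad\Phi(N)=-\log(q/\delta^2)\ge0 .$$
With $a^+=a^\top(aa^\top)^{-1}$, the follower uses the control
$$\tilde u=\mathcal U(s,u,\tilde s):=u+a^+(\tilde s)\Big[(a(s)-a(\tilde s))u+\Big(Lw(s)+\frac{L^2+1}q\Big)N\Big].$$

**Lemma 3.1.** There are $\delta_0\in(0,1/2)$ and $C$, depending only on $L$, such that for $\delta\le\delta_0$ and $|h|\le|u|+w(s)$,
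$$|\tilde u-u|\le C\delta(|u|+w(s))+C\zeta, \tag{3.3}$$
$$|u|^2+w(s)^2\le C\big(|\tilde u|^2+w(\tilde s)^2+\zeta^2\big), \tag{3.4}$$
$$|\ell(s,u,h)-\ell(\tilde s,\tilde u,h)|\le C\delta\big(|u|^2+w(s)^2\big)+C\delta^{-1}\zeta^2. \tag{3.5}$$
Moreover, for every $d\times m$ matrix $\hat a$ with $|\hat a|\le L$,
$$\nabla\Phi\cdot\big[b(s)+a(s)u-b(\tilde s)-a(\tilde s)\tilde u\big]+\tfrac12\operatorname{tr}(\hat a\hat a^\top\nabla^2\Phi)\le2L^4\delta^{-2}-\zeta^2. \tag{3.6}$$

*Proof.* The operator norm of $a^+$ is at most $L$, which gives (3.3).

By (c), $w(s)\le w(\tilde s)+\delta+L\delta w(s)$. Hence $w(s)\le4w(\tilde s)$ for small $\delta$. Absorbing the term $C\delta|u|$ in (3.3) now gives (3.4).

Write $z=|u|+w(s)$. By (c), (d) and (3.3), the left side of (3.5) is at most
$$Cz(\delta z+\zeta)+C(\delta z+\zeta)^2 .$$
Young's inequality gives (3.5).

The bracket in (3.6) equals
$$b(s)-b(\tilde s)-\big(Lw(s)+(L^2+1)/q\big)N .$$
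We have $\nabla\Phi=2N/q$ and $\nabla^2\Phi=2I/q+4NN^\top/q^2$. By (b), the left side of (3.6) is therefore at most
$$-2(L^2+1)\zeta^2+L^2/q+2L^2\zeta^2=L^2/q-2\zeta^2 .$$
Finally, $1/q=\delta^{-2}(1+|N|\zeta)\le\delta^{-2}+\zeta/\delta$. Thus $L^2/q\le2L^4\delta^{-2}+\zeta^2$. ∎

The right side of (3.6) does not involve the leader's position or control. This allows the comparison to be made for paths of arbitrarily large energy.

## 4 Deterministic Bounds and the Critical Exponent

Assumptions 2.1 and 2.2 are in force. In the first lemma, the controlled path follows the diffusion. In the second, the roles are exchanged.

**Lemma 4.1.** For $\varepsilon\in(0,1)$ there are $\delta>0$, $p>1$ and $C$, depending only on $\varepsilon$ and $L$, with the following property. If $s,S_0\in D$ and $|S_0-s|\le\delta/2$, then every admissible $h$ satisfies
$$\Big(\mathbb E\sup_{t\le T}(M_t^h)^p\Big)^{1/p}\le\exp\{A_\varepsilon(T,s)+C(1+T)\}.$$

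*Proof.* Assume $A_\varepsilon(T,s)<\infty$. Write $M=M^h$ and $p_1=1/(1-\delta)$. Let $\tau\le T$ be a stopping time up to which $\log M$ and $\int|h|^2$ are bounded.

Define $\mathbb Q$ by the density $Z=M_\tau^{p_1}/\mathbb EM_\tau^{p_1}$. This density is bounded and bounded away from zero. By martingale representation, it is the stochastic exponential of $\int u\cdot dB$, where $u=0$ after $\tau$ and $\mathbb E^{\mathbb Q}\|u\|^2<\infty$. The process $W=B-\int u\,dt$ is a $\mathbb Q$-Brownian motion, and $\mathbb E^{\mathbb Q}\log Z=\frac12\mathbb E^{\mathbb Q}\|u\|^2$. Hence
$$\frac1{p_1}\log\mathbb EM_\tau^{p_1}=\mathbb E^{\mathbb Q}\Big[\log M_\tau-\frac{\log Z}{p_1}\Big]=\mathbb E^{\mathbb Q}\int_0^\tau\Big[\ell(S,u,h)+\frac\delta2|u|^2\Big]dt. \tag{4.1}$$

For each sample path, solve
$$\dot y=b(y)+a(y)\tilde u,\qquad\tilde u=\mathcal U(S,u,y),\qquad y(0)=s .$$
The right side is locally integrable in time and locally Lipschitz in $y$ on $\{y\in D:|S_t-y|<\delta\}$. So there is a unique adapted solution up to a maximal time $\varsigma$.

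Apply Itô's formula to $\Phi(S-y)$, stopping when $\Phi$ reaches $k$ or $y$ leaves a compact subset of $D$. Put $K=\log(4/3)+2L^4T\delta^{-2}$. Using (3.6) and removing the localization, we get
$$\mathbb E^{\mathbb Q}\int_0^{\varsigma\wedge T}\zeta^2dt\le K,\qquad\mathbb Q\Big(\sup_{t<\varsigma\wedge T}\Phi>k\Big)\le K/k. \tag{4.2}$$
By (3.3), $\tilde u\in L^2(0,\varsigma\wedge T)$ almost surely. By (e), $y$ then stays in a compact subset of $D$. By (4.2), $q$ stays away from zero. Therefore $y$ exists on all of $[0,T]$.

Apply (3.5) with the maximizer at $(S,u)$, and then (3.4). This gives
$$\ell(S,u,h)+\tfrac\delta2|u|^2\le\ell(y,\tilde u)+C\delta\big(|\tilde u|^2+w(y)^2\big)+C\delta^{-1}\zeta^2,$$
with $C$ depending only on $L$. Choose $\delta$ so that $C\delta\le\varepsilon$. For almost every sample path, $(\tilde u,\tau)$ is a competitor in the definition of $A_\varepsilon(T,s)$. Thus (4.1) and (4.2) yield
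$$\mathbb EM_\tau^{p_1}\le K_1^{p_1},\qquad K_1=\exp\{A_\varepsilon(T,s)+C\delta^{-1}K\}.$$

Fatou's lemma extends this to every stopping time $\tau\le T$. Taking hitting times gives $\mathbb P(\sup_{t\le T}M_t\ge z)\le(K_1/z)^{p_1}$. Integrating this tail bound proves the lemma with $p=(1+p_1)/2$. ∎

**Lemma 4.2.** For $\varepsilon\in(0,1)$ there are $\eta\in(0,1]$ and $C$, depending only on $\varepsilon$ and $L$, with the following property. For every $s\in D$, $t\ge0$ and $u\in L^2(0,t)$, there is a deterministic admissible $h$ such that, for all $t'\in[t,t+\eta]$,
$$\log\mathbb EM^h_{t'}\ge\int_0^t\ell(y,u)\,d\tau-\varepsilon\mathcal E(u,t)-\varepsilon|s|^2-C(1+t).$$

*Proof.* Take $h=\operatorname{proj}_{\mathcal K}(\theta(y)+u)$ on $[0,t]$, and $h=0$ afterwards. Put
$$\tilde u=\mathcal U(y,u,S),\qquad\tau_k=\inf\{\tau:\Phi(y_\tau-S_\tau)\ge k\}\wedge t .$$
By (3.3), $\int_0^{\tau_k}|\tilde u|^2$ is bounded. The stochastic exponential $Z_k$ of $\int_0^{\tau_k}\tilde u\cdot dB$ therefore defines a probability $\mathbb Q_k$. Under $\mathbb Q_k$, the drift of $S$ up to $\tau_k$ is $b(S)+a(S)\tilde u$. By (3.6),
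$$\mathbb E^{\mathbb Q_k}\Big[\Phi(y_{\tau_k}-S_{\tau_k})+\int_0^{\tau_k}\zeta^2d\tau\Big]\le2L^4t\delta^{-2}. \tag{4.3}$$

By (3.3) and (4.3), the entropies
$$\mathbb E[Z_k\log Z_k]=\tfrac12\mathbb E^{\mathbb Q_k}\int_0^{\tau_k}|\tilde u|^2d\tau$$
are bounded in $k$. So $(Z_k)$ is a uniformly integrable martingale. Its limit $Z$ defines a probability $\mathbb Q\ll\mathbb P$ that agrees with $\mathbb Q_k$ on $\mathcal F_{\tau_k}$.

By (4.3), $\mathbb Q(\tau_k<t)\to0$. Thus, $\mathbb Q$-almost surely, $|S-y|<\delta$ on $[0,t]$. Also $\mathbb E^{\mathbb Q}\int_0^t\zeta^2\le2L^4t\delta^{-2}$. Set $\tilde u=0$ after $t$. Then $B-\int\tilde u\,d\tau$ is a $\mathbb Q$-Brownian motion, and $\mathbb E^{\mathbb Q}\log Z=\frac12\mathbb E^{\mathbb Q}\|\tilde u\|^2<\infty$.

Since $\mathbb EM_{t'}^h\ge\mathbb E^{\mathbb Q}[M_{t'}^h/Z]$, Jensen's inequality gives
$$\log\mathbb EM_{t'}^h\ge\mathbb E^{\mathbb Q}\int_0^t\ell(S,\tilde u,h)\,d\tau-L\int_t^{t'}\big(1+\mathbb E^{\mathbb Q}|S_\tau|^2\big)d\tau .$$
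By (3.5), the first term is at least
$$\int_0^t\ell(y,u)\,d\tau-C\delta\,\mathcal E(u,t)-C\delta^{-3}t .$$
For $\tau\in[t,t+1]$, conditions (a), (b) and Gronwall's lemma give $\mathbb E^{\mathbb Q}|S_\tau|^2\le C(1+|y(t)|^2)$. The same conditions give $|y(t)|^2\le|s|^2+C\mathcal E(u,t)$. The second term is therefore at least $-C\eta(1+|s|^2+\mathcal E(u,t))$.

These constants depend only on $L$. Choosing $\delta$ and $\eta$ small completes the proof. ∎

**Theorem 4.3.** Suppose Assumptions 2.1 and 2.2 hold. For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,L)$ such that
$$A_{-\varepsilon}(T,s)-\varepsilon|s|^2-C(1+T)\ \le\ \log v(T,s)\ \le\ A_\varepsilon(T,s)+C(1+T)$$
for all $T<\infty$, $s\in D$, $\gamma\in(0,1)$ and all constraint sets $\mathcal K$. Infinite values are allowed.

*Proof.* The upper bound follows from (2.3) and Lemma 4.1. For the lower bound, fix $(u,t)$ and insert Lemma 4.2 into (2.4). Use the integral over $[t,t+\eta]$ if $t+\eta\le T$, and the terminal term otherwise. Then take the supremum over $(u,t)$. ∎

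In the unconstrained case, $\int_0^t\ell(y,u)\,d\tau=\gamma G-H$, where
$$G(u,t)=\int_0^t\Big[\tfrac12|\theta(y)+\Pi u|^2+r(y)\Big]d\tau,\qquad H(u,t)=\int_0^t\Big[\tfrac12|u|^2+\beta(y)\Big]d\tau .$$
Here $G$ is the logarithmic gain available in the scenario $u$. The quantity $H$ is the entropy cost of that scenario plus the accumulated discount. For $T\in(0,\infty]$, define
$$\gamma_*(T,s)=\sup\Big\{\gamma\in[0,1]:\ \sup_{t\le T,\ u\in L^2}\frac{\gamma G(u,t)-H(u,t)}{1+t}<\infty\Big\}, \tag{4.4}$$
where $t$ is always finite. The following is the main result.

**Theorem 4.4.** Suppose Assumptions 2.1 and 2.2 hold, $\mathcal K=\mathcal T$, and $\beta(s)\ge-L(1+|s|)$ on $D$. Let $\gamma\in(0,1)$.

1. For $T<\infty$,
$$\gamma<\gamma_*(T,s)\ \Longrightarrow\ v(T,s)<\infty,\qquad\gamma>\gamma_*(T,s)\ \Longrightarrow\ v(T,s)=\infty .$$
In the first case, $A_\varepsilon(T,s)<\infty$ for some $\varepsilon>0$.
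2. Suppose also that $s\cdot b(s)\le L-|s|^2/L$ on $D$. If $\gamma<\gamma_*(\infty,s)$, then $v_\lambda(\infty,s)<\infty$ for all large $\lambda$. If $\gamma>\gamma_*(\infty,s)$, then $v_\lambda(\infty,s)=\infty$ for every $\lambda$.

*Proof.* Constants may now depend on $s$, and on $T$ in part 1. We have
$$\int_0^t|y|^2d\tau\le C(1+t+\|u\|^2). \tag{4.5}$$
In part 1 this follows from (a), (b) and Gronwall's lemma. In part 2 it follows by integrating
$$\tfrac d{dt}|y|^2\le2L-|y|^2/L+L^3|u|^2 .$$

The lower bound on $\beta$, (4.5) and Young's inequality give
$$H\ge\tfrac14\|u\|^2-C(1+t).$$
In particular, the set in (4.4) contains $0$. It is an interval, because $\gamma G-H$ is affine in $\gamma$.

Next, $\int_0^t|\theta(y)|^2\le4G-4\int_0^tr(y)+2\|u\|^2$, and $w^2\le3(1+|y|^2+|\theta|^2)$. Combining these bounds with (d), we find $K_1,K_2>0$ such that
$$\mathcal E\le12G+K_1H+K_2(1+t).$$
For small $\varepsilon>0$, put $\gamma_\pm=(\gamma\pm12\varepsilon)/(1\mp\varepsilon K_1)$. Then
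$$\gamma G-H+\varepsilon\mathcal E\le(1-\varepsilon K_1)(\gamma_+G-H)+\varepsilon K_2(1+t), \tag{4.6}$$
$$\gamma G-H-\varepsilon\mathcal E\ge(1+\varepsilon K_1)(\gamma_-G-H)-\varepsilon K_2(1+t). \tag{4.7}$$

If $\gamma<\gamma_*$, choose $\varepsilon$ with $\gamma_+<\gamma_*$. The left side of (4.6) is then at most $C(1+t)$. If $\gamma>\gamma_*$, choose $\varepsilon$ with $\gamma_->\gamma_*$. The left side of (4.7), divided by $1+t$, is then unbounded above. Part 1 follows from Theorem 4.3.

For part 2, first let $\gamma<\gamma_*$. Lemma 4.1 gives $\mathbb E\sup_{t\le k}M_t^h\le e^{C(1+k)}$, uniformly in $h$ and $k$. Hölder's inequality on unit intervals gives
$$v_\lambda(\infty,s)\le\sum_{k\ge0}e^{-\lambda k}e^{C(2+k)},$$
which is finite for $\lambda>C$.

Now let $\gamma>\gamma_*$. Take $c\equiv1$ and use Lemma 4.2 on $[t,t+\eta]$. For all $(u,t)$ we obtain
$$\log v_\lambda(\infty,s)\ge\gamma G-H-\varepsilon\mathcal E-C_\lambda(1+t).$$
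The right side is unbounded above. ∎

**Remark 4.5.** Two examples show the limits of Theorem 4.4. Take one stock, one factor driven by an independent standard Brownian motion, and $r=\beta=0$. Conditioning on the factor gives
$$I\le v(T,s)\le(1+T)^{1-\gamma}I,\qquad I=\mathbb E\exp\Big\{\frac{\gamma}{2(1-\gamma)}\int_0^T\theta(S)^2dt\Big\}.$$

*Both outcomes occur at $\gamma=\gamma_*$.* Let $b=-s^3$ and $\theta=s^3$. By [17], the threshold is $\gamma=1/2$, and at the threshold $I$ is finite exactly when $T^2<\pi^2/3$.

*Condition (c) cannot be omitted.* Let $b=\theta=1/s$ on $(0,\infty)$. All the other conditions hold. Maximizing over the traded component of $u$ gives, for $\gamma\le1/2$,
$$\gamma G-H\le\log(y(t)/s)-\tfrac12\|\dot y\|^2 .$$
Hence $\gamma_*(T,s)\ge1/2$. However, $S$ is a three-dimensional Bessel process, and the inverse-square blow-up of Baras and Goldstein [2] gives $I=\infty$ for $\gamma>1/5$.

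## 5 Verification theorem

The construction of a solution by exhaustion is standard. What removes the usual parameter restrictions is Lemma 4.1, which gives uniform integrability for all policies at once. We use two facts from parabolic theory.

**Lemma 5.1** (cf. [16]). Let $O$ be a bounded smooth open set with $\bar O\subset D$.

1. Let $F(s,z,\xi)$ be locally Lipschitz, and globally Lipschitz in $(z,\xi)$ uniformly for $s\in\bar O$. Then $\mathcal Lf+F(s,f,\nabla f)=0$, with $f=1$ at $t=T$ and on $\partial O$, has a solution in $W^{1,2}_{d+3}\cap C^{1,2}([0,T)\times O)$. Both $f$ and $\nabla f$ are continuous on $[0,T]\times\bar O$.
2. Let $\varphi$ have this regularity, with $\varphi(T,\cdot)=0$, $|\varphi|\le K$ and $|\mathcal L\varphi|\le K(1+|\nabla\varphi|^2)$. For $O'\Subset O$, the functions $\varphi$ and $\nabla\varphi$ are bounded in a Hölder norm on $[0,T]\times O'$. The exponent and the bound depend only on $K,L,d,T,O,O'$.

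The first fact follows from the linear $L^p$ and Schauder theory of [16, Chapter IV] and a contraction argument. The second is the local estimate for equations with quadratic gradient growth [16, Chapter V].

**Theorem 5.2.** Suppose Assumptions 2.1 and 2.2 hold and $T<\infty$. Suppose that for each $s\in D$ there is $\varepsilon>0$ with $A_\varepsilon(T,s)<\infty$. In the setting of Theorem 4.4, this holds if $\gamma<\gamma_*(T,s)$ for all $s$.

Then $\varphi(t,s)=\log v(T-t,s)$ belongs to $C^{1,2}([0,T)\times D)$ and solves (3.1). Both $\varphi$ and $\nabla\varphi$ are continuous on $[0,T]\times D$. The policy (3.2) is admissible and optimal.

*Proof.* Exhaust $D$ by bounded smooth open sets $D_k\Subset D$. Restrict the controls to $|h|\le k$ and $c\le k$. Stop when $S$ leaves $D_k$, and pay the terminal utility at that time.

Written for $f=e^\varphi$, the truncated equation has the form in Lemma 5.1(1), with
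$$F=\sup_{h,c}\Big\{(b+\gamma ah)\cdot\xi+\big[\gamma\big(r+h\cdot\theta-c-\tfrac{1-\gamma}2|h|^2\big)-\beta\big]z+c^\gamma\Big\}.$$
Let $f_k$ be its solution. The coefficients and controls are bounded. Itô's formula therefore identifies $f_k$ with the value of the stopped problem, attained by a measurable maximizing feedback.

Let $h$ be admissible and let $\tau\le T$ be a stopping time. Let $\tilde h$ equal $h$ up to $\tau$, then follow this feedback until the next exit from $D_k$, and vanish afterwards. The estimate (2.3), started at $\tau$, gives
$$M^h_\tau f_k(\tau,S_\tau)\mathbf 1_{\{S_\tau\in D_k\}}\le(2+T)\,\mathbb E\Big[\sup_{t\le T}M_t^{\tilde h}\,\Big|\,\mathcal F_\tau\Big]. \tag{5.1}$$

By (2.3), Lemma 4.1 and time homogeneity, the $f_k$ are bounded above on compact subsets of $[0,T]\times D$, uniformly in $k$. The policy $h=c=0$ and Jensen's inequality give $f_k(t,s)\ge\exp\{-C(1+|s|^2)\}$.

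Lemma 5.1(2) now applies locally to $\varphi_k=\log f_k$, uniformly in $k$. Along a subsequence, $\varphi_k\to\varphi$ and $\nabla\varphi_k\to\nabla\varphi$ locally uniformly on $[0,T]\times D$, for some function $\varphi$. On each compact set the truncation is inactive for large $k$. Schauder estimates show that $\varphi$ is a classical solution of (3.1). Its feedback (3.2) is a continuous function of $(t,S_t)$, and is therefore admissible.

It remains to identify $\varphi$. For any admissible policy, set
$$Y_t=\int_0^tM^h_\tau c_\tau^\gamma e^{-\gamma\int_0^\tau c}d\tau+M_t^he^{-\gamma\int_0^tc}e^{\varphi(t,S_t)} .$$
By (3.1), $Y$ is a nonnegative local supermartingale. Hence
$$v(T,s)\le e^{\varphi(0,s)}. \tag{5.2}$$

Under (3.2), $Y$ is a local martingale. By (5.1), Lemma 4.1 and Fatou's lemma, the variables $M^{h^*}_\tau e^{\varphi(\tau,S_\tau)}$ are bounded in $L^p$ over all stopping times $\tau\le T$, for some $p>1$. By (2.3) and Lemma 4.1, so are the integral terms of $Y_\tau$. Thus $Y$ is a martingale, and (3.2) attains equality in (5.2).

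Since $A_\varepsilon(T-t,s)\le A_\varepsilon(T,s)$, the same argument applies from every initial time $t$. ∎

## 6 Applications to Mean-Reverting Prices

In this section the factors are the log-prices. We take $d=m=n$, $D=\mathbb R^n$, a constant invertible matrix $a=\sigma$, and a constant rate $r$. Put $\Sigma=\sigma\sigma^\top$. Then
$$\theta=\sigma^{-1}(b+e),\qquad e_i=\tfrac12|\sigma_i|^2-r .$$
The discount rate satisfies (d) and $\beta(s)\ge-L(1+|s|)$. Portfolios are unconstrained unless stated otherwise.

### 6.1 Finite Value and Time Reversibility

A diffusion with drift $-\Sigma\nabla U$ is reversible with respect to $e^{-2U(s)}ds$. Finiteness for all exponents forces this structure at large scales.

**Theorem 6.1.** Let $b$ be globally Lipschitz. The following are equivalent.

1. For some $T\in(0,\infty)$ and some $s$, we have $v(T,s)<\infty$ for every $\gamma\in(0,1)$.
2. We have $v(T,s)<\infty$ for all $T<\infty$, all $s$ and all $\gamma\in(0,1)$.
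3. There is a nonnegative $U\in C^1(\mathbb R^n)$ with $b(s)=-\Sigma\nabla U(s)+o(|s|)$ as $|s|\to\infty$.

*Proof.* In the coordinates $\sigma^{-1}s$ we may take $\sigma=I$, with a different constant vector $e$. Then
$$G=\tfrac12\|\dot y+e\|^2+rt,\qquad H=\tfrac12\|\dot y\|^2-\int_0^tb(y)\cdot\dot y\,d\tau+\int_0^t\big(\tfrac12|b(y)|^2+\beta(y)\big)d\tau .$$
Clearly 2 implies 1.

*Proof that 3 implies 2.* The gradient part of $b$ contributes $U(y(t))-U(s)\ge-U(s)$ to the middle term of $H$. We have $\sup|y|\le|s|+\sqrt T\|\dot y\|$, and the remainder $b+\nabla U$ is continuous and sublinear. So, for every $\eta>0$,
$$H\ge(\tfrac12-\eta)\|\dot y\|^2-C_\eta,\qquad G\le(\tfrac12+\eta)\|\dot y\|^2+C_\eta .$$
Hence $\gamma_*(T,s)=1$, and Theorem 4.4 applies.

*Proof that 1 implies 3.* Translate coordinates so that $s=0$. Theorem 4.4 gives $\gamma_*(T,0)=1$. For $R\ge1$, define
$$\kappa(R)=\sup\Big\{\int_0^1b(z)\cdot\dot z\,d\tau:\ z(0)=0,\ |\dot z|\le4R\Big\}\ge0 .$$
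Traverse such a path in time $\eta<\min(1,T)$, and use the exponent $1-\eta^2$. Then $\|\dot y\|^2\le16R^2/\eta$ and $|y|\le4R$. Therefore
$$C_\eta\ge(1-\eta^2)G-H\ge\int_0^1b(z)\cdot\dot z\,d\tau-C\eta R^2-CR,$$
where $C$ is independent of $\eta$ and $R$. Letting $R\to\infty$ and then $\eta\to0$ gives $\kappa(R)=o(R^2)$.

Define $U_0(x)=-\int_0^1b(\tau x)\cdot x\,d\tau$, and let $|x|,|x'|\le R$. Apply the definition of $\kappa$ to the segment $[0,x]$, and to the triangle with vertices $0,x,x'$ in both orientations. Since $b$ is Lipschitz,
$$U_0(x)\ge-\kappa(R),\qquad|U_0(x')-U_0(x)+b(x)\cdot(x'-x)|\le\kappa(R)+C|x'-x|^2. \tag{6.1}$$

We now smooth $U_0$ at a sublinear scale. Choose a continuous decreasing function $k$ with
$$k(0)\ge1,\qquad k(R)\ge\frac{\kappa(2R+1)}{1+R^2},\qquad \lim_{R\to\infty}k(R)=0 .$$
Put
$$\Psi(x)=k(0)+2\int_0^{|x|}R\,k(R)\,dR,\qquad\vartheta=\sqrt\Psi .$$
Then $\Psi(x)\ge k(|x|)(1+|x|^2)\ge\kappa(2|x|+1)$ and $\nabla\Psi=o(|x|)$. It follows that $\vartheta=o(|x|)$ and that $\nabla\vartheta$ is bounded.

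Let $j$ be a smooth even probability density supported in the unit ball. Define
$$J(x,x')=\vartheta(x)^{-n}j\Big(\frac{x'-x}{\vartheta(x)}\Big),\qquad U_1(x)=\int J(x,x')U_0(x')\,dx' .$$
Then $U_1\in C^1$ and $\int|\nabla_xJ|\,dx'\le C/\vartheta(x)$. Because $J$ reproduces affine functions,
$$\nabla U_1(x)+b(x)=\int\nabla_xJ(x,x')\big[U_0(x')-U_0(x)+b(x)\cdot(x'-x)\big]dx' .$$
For large $|x|$, (6.1) with $R=2|x|+1$ bounds the bracket by $C\vartheta(x)^2$ and gives $U_1(x)\ge-\Psi(x)$. Hence $|\nabla U_1+b|\le C\vartheta=o(|x|)$. Take $U=U_1+\Psi+C'$ with $C'$ large. ∎

For $b(s)=b_0-As$, condition 3 says that $\Sigma^{-1}A$ is symmetric and positive semidefinite. Sufficiency follows by taking $U$ quadratic. For necessity, note that $R^{-2}U(Rs)$ converges to a nonnegative function that vanishes at $0$ and has gradient $\Sigma^{-1}As$. For $n=2$ and $A$ of rank one, this is the condition found by Angoshtari [1].

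### 6.2 Exponential O-U Prices

The model of [20] has
$$b(s)=\operatorname{diag}(\alpha)(\mu-s)-\big(\tfrac12|\sigma_i|^2\big)_{i\le n},\qquad\beta(s)=\rho_0+\rho\cdot s+s^\top\varrho s,$$
with all $\alpha_i>0$. Put $\Xi=\sigma^{-1}\operatorname{diag}(\alpha)\sigma$, and let $z$ solve
$$\dot z=-\Xi z+u,\qquad z(0)=0 .$$
The frequency-domain step in part 2 below is classical in linear control; see [10].

**Theorem 6.2.** Assume $\varrho\succeq0$.

1. The value is finite for all $\gamma\in(0,1)$ and $T<\infty$ if and only if $(\alpha_i-\alpha_j)\Sigma_{ij}=0$ for all $i,j$. Otherwise $\gamma_*(T,s)<1$ for every $T>0$.
2. If $\varrho=0$, then $\gamma_*(T,s)$ decreases, as $T\to\infty$, to
$$\gamma_*(\infty,s)=1-\max_{0\ne\xi\in\mathbb C^n}\frac{(\operatorname{Im}\xi^*\Xi\xi)^2}{|\xi|^2|\Xi\xi|^2}. \tag{6.2}$$
For two assets with correlation $\chi$, the critical relative risk aversion is
$$1-\gamma_*(\infty,s)=\frac{\chi^2(\alpha_1-\alpha_2)^2}{(\alpha_1+\alpha_2)^2-4\chi^2\alpha_1\alpha_2}. \tag{6.3}$$
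3. Let $T<\infty$, and let $v^{(k)}$ be the value under the leverage cap $\sum_i|\pi_i|\le kX$. Put $\mathcal K_1=\{\sigma^\top\pi:\sum_i|\pi_i|\le1\}$ and $F(\xi)=\max_{h\in\mathcal K_1}(h\cdot\xi-\frac12|h|^2)$. Then
$$\lim_{k\to\infty}\frac{\log v^{(k)}(T,s)}{k^2}=\Lambda:=\sup_{t\le T,\ u}\int_0^t\Big[\gamma F(\dot z)-z^\top\sigma^\top\varrho\sigma z-\tfrac12|u|^2\Big]d\tau<\infty .$$
Moreover, $\Lambda>0$ if and only if $\gamma>\gamma_*(T,s)$.

*Proof.* The matrix $\Sigma^{-1}\operatorname{diag}(\alpha)$ is symmetric exactly when $\Sigma$ and $\operatorname{diag}(\alpha)$ commute. It is then positive definite. Part 1 follows from Theorems 6.1 and 4.4.

Let $y^0$ be the uncontrolled path, which is bounded. Then $y=y^0+\sigma z$ and $\theta(y)+u=\dot z+\theta(y^0)$. Stability gives $\|z\|+\|\dot z\|\le C\|u\|$, uniformly in $t$. Hence
$$\gamma G-H=Q_\gamma+O(t+\sqrt t\,\|u\|),\qquad Q_\gamma=\int_0^t\Big[\tfrac\gamma2|\dot z|^2-z^\top\sigma^\top\varrho\sigma z-\tfrac12|u|^2\Big]d\tau .$$
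If $Q_\gamma$ is positive at some $(u,t)$, it remains positive for a slightly smaller exponent, and scaling $u$ gives $\gamma>\gamma_*$. If $Q_\gamma\le0$ everywhere, then $Q_{\gamma'}\le-\frac12(1-\gamma'/\gamma)\|u\|^2$ for $\gamma'<\gamma$, so $\gamma\le\gamma_*$. Thus, for $T\in(0,\infty]$,
$$\gamma>\gamma_*(T,s)\iff Q_\gamma(u,t)>0\text{ for some }u\text{ and }t\le T. \tag{6.4}$$

For part 2, let $\Gamma(T)$ be the norm of $u\mapsto\dot z$ on $L^2(0,T)$. By (6.4), $\gamma_*(T,s)=\min(1,\Gamma(T)^{-2})$. As $T\to\infty$, $\Gamma(T)$ increases to $\Gamma(\infty)$. By Plancherel's theorem, this is the supremum over real $\omega$ of the operator norm of $i\omega(i\omega+\Xi)^{-1}$. Therefore
$$\Gamma(\infty)^{-2}=\inf_{\tau\in\mathbb R,\ \xi\ne0}\frac{|\xi+i\tau\Xi\xi|^2}{|\xi|^2}.$$
Minimizing over $\tau$ gives (6.2).

For $n=2$, multiply $\xi$ by a phase so that $\xi=x_1e_1+ix_2e_2$, with $x_1,x_2\ge0$ and $e_1,e_2$ real and orthonormal. Then $|\operatorname{Im}\xi^*\Xi\xi|=x_1x_2|\Xi_{12}-\Xi_{21}|$. The Cauchy-Schwarz and Hadamard inequalities give
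$$|\xi|^2|\Xi\xi|^2\ge x_1^2x_2^2\big(|\Xi e_1|+|\Xi e_2|\big)^2\ge x_1^2x_2^2\big(|\Xi|^2+2\det\Xi\big).$$
Equality holds when $e_1,e_2$ are right singular vectors and $x_1^2|\Xi e_1|=x_2^2|\Xi e_2|$. Formula (6.3) now follows from
$$\det\Xi=\alpha_1\alpha_2,\qquad|\Xi|^2=\frac{\alpha_1^2+\alpha_2^2-2\chi^2\alpha_1\alpha_2}{1-\chi^2},\qquad(\Xi_{12}-\Xi_{21})^2=|\Xi|^2-\alpha_1^2-\alpha_2^2 .$$

For part 3, take $\mathcal K=k\mathcal K_1$ and replace $u$ by $ku$. Since $F$ is Lipschitz, $k^{-2}\int\ell$ differs from the functional defining $\Lambda$ by $O((1+\|u\|)/k)$. Also $k^{-2}\mathcal E\le C(1+\|u\|^2)$.

The functional defining $\Lambda$ is at most $C\|u\|-\frac12\|u\|^2$. So, for small $\varepsilon$, all the suprema can be restricted to a ball independent of $k$ and $\varepsilon$. It follows that
$$k^{-2}A_{\pm\varepsilon}=\Lambda+O(\varepsilon)+O(1/k).$$
The constant in Theorem 4.3 does not depend on $\mathcal K$, so the limit follows.

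Finally, $F(\xi)\le\frac12|\xi|^2$, with equality near $0$. If $Q_\gamma\le0$ everywhere, then $\Lambda=0$. Otherwise $Q_\gamma>0$ at some bounded $u$, by density, and a small multiple of $u$ gives $\Lambda>0$. Now use (6.4). ∎

**Remark 6.3.** For the oil parameters in [20], the right side of (6.3) is about $1.4\times10^{-4}$. The positive definite $\varrho$ used there can only raise $\gamma_*$. Thus Theorem 5.2 applies to that example, with $\gamma=1/2$, on every finite horizon.

In contrast, for $\alpha=(1,4)$, $\chi=0.9$ and $\varrho=0$, the right side of (6.3) is about $0.61$. The same investor then has infinite value on all sufficiently long horizons. A solution of the Riccati equation of [20] on $[0,T]$ would produce a classical solution of (3.1), and hence a finite value by the argument for (5.2). The Riccati solution must therefore blow up, and the unconditional boundedness asserted in [20, Lemma 3.3] does not hold.

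### 6.3 Superlinear Mean Reversion

The last example has no Riccati structure.

**Theorem 6.4.** Let $n=2$, $\sigma=I$, and let $\beta$ be constant. Let $\mathsf J$ be the rotation by $\pi/2$, and take
$$b(s)=-(I+\nu\mathsf J)|s|^2s,\qquad\nu\in\mathbb R .$$
Then both parts of Theorem 4.4 apply, and $\gamma_*(T,s)=1/(1+\nu^2)$ for every $s$ and every $T\in(0,\infty]$.

*Proof.* The hypotheses hold because $s\cdot b=-|s|^4$, $|\nabla b|\le C|s|^2$ and $|\theta|\ge|s|^3-C$. Put $\gamma_0=1/(1+\nu^2)$ and $g=|y|^2y$. Expanding $u=\dot y+g+\nu\mathsf Jg$ gives
$$|u|^2-\gamma_0|\dot y|^2=\frac12\frac d{dt}|y|^4+\gamma_0\big|\nu\dot y+(1+\nu^2)\mathsf Jg\big|^2. \tag{6.5}$$

If $\gamma<\gamma_0$, then $\gamma|\dot y+e|^2\le\gamma_0|\dot y|^2+C$. Hence $\gamma G-H\le\frac14|s|^4+Ct$.

If $\gamma_0<\gamma\le1$, then $\nu\ne0$. Move along a segment from $s$ to the circle $|y|=R$ in time $R^{-2}$. This changes $\gamma G-H$ by $O(R^4)$. Then follow $\dot y=-\nu^{-1}(1+\nu^2)\mathsf Jg$ for time $\min(T,1)/2$. The path stays on the circle, and the right side of (6.5) vanishes. This stage contributes at least $c_0R^6-C$ for some $c_0>0$. Letting $R\to\infty$ shows that $\gamma G-H$ is unbounded on a bounded time interval. ∎

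All these markets have the invariant density proportional to $e^{-|s|^4/2}$, yet their critical exponents fill $(0,1]$. So the stationary law and the volatility do not determine whether the investor's value is finite.

## 7 Conclusions

Under the assumptions of Theorem 4.4, the boundary between finite and infinite expected power utility is determined by the deterministic system (2.2). This holds with any number of factors, and requires neither a complete market nor affine coefficients. On a finite horizon, subcriticality at every state is enough for a classical HJB solution and an optimal feedback policy.

For log-prices with Lipschitz drift and constant volatility and interest rate, every exponent gives a finite value exactly when the drift is asymptotically the reversible drift of a nonnegative potential. This explains the difference between one exponential O-U asset and several correlated ones. The critical exponent itself and singular Sharpe ratios fall outside the criterion, as Remark 4.5 shows.
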